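# The Statistical Price of Exact Sparsity and Exact Low Rank in Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Composite Optimization (SCO) with a Lipschitz, strongly convex loss can be solved to excess risk $O(1/T)$ from $T$ examples. We ask what happens to this rate when the output may have no more non-zero entries, or no larger rank, than the optimal solution. For $\ell_1$ and trace norm regularization over a Euclidean ball, we determine the dimension-free minimax rate within a factor $O(\log T)$, for every sparsity or rank $s$ and every level of smoothness. The two regularizers behave differently. For non-smooth losses, sparsity can be preserved at the rate $1/T$ when $s\log T=O(\sqrt T)$, and cannot when $s\gg\sqrt T$. Rank cannot be preserved at that rate even when $s=1$: up to logarithms, the minimax rate is $\min\{s^{2/3}T^{-5/6},T^{-1/2}\}$. The upper bounds come from a new online-to-batch conversion that needs neither the value of $s$ nor a non-degeneracy condition. The results concern the number of examples. The conversion evaluates each loss many times and takes exponential time in general, and the lower bounds hold regardless of computation.

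## Introduction

Regularized learning is commonly posed as the SCO problem

$$\min_{w\in\mathcal W}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_z[f(w,z)],\tag{1}$$

where the distribution of $z$ is seen only through $T$ independent examples. One takes $\Psi$ to be a multiple of the $\ell_1$ norm or the trace norm so that the minimizer $w_*$ is sparse or has low rank. If $f$ is $G$-Lipschitz and $\lambda$-strongly convex, the optimal excess risk is of order $G^2/(\lambda T)$. A solution with this excess risk, however, need not inherit any of the structure of $w_*$.

Zhang et al. (2014) proposed to recover the structure by a *sparse online-to-batch conversion*, namely one final composite gradient step with the regularizer at full strength. They proved that this step keeps the convergence rate when the loss is smooth, and left non-smooth losses for future work. Their theorems bound the objective value and do not bound the number of non-zero entries. This leaves the question behind their scheme:

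> How small can the excess risk be if the output must be as sparse, or as low in rank, as $w_*$?

Rounding gives a first bound. One can locate $w_*$ within distance about $G/(\lambda\sqrt T)$ and then keep the $s$ largest entries or singular values. For a non-smooth loss this guarantees only $O(1/\sqrt T)$. For an $L$-smooth loss the guarantee loses the condition number $\kappa=L/\lambda$.

We answer the question within one logarithmic factor. Table 1 shows the two main regimes, and Theorems 1 and 2 cover every $\kappa$.

**Table 1:** Minimax excess risk in units of $G^2/\lambda$, at constant confidence and in the worst case over the dimension. The domain is a Euclidean ball, and $w_*$ meets the same requirement as the output. In the upper bounds, $s$ is replaced by $s\log T$.

| Requirement | Non-smooth loss | Smooth loss, $\kappa\le\sqrt T$ |
|---|---|---|
| none | $1/T$ | $1/T$ |
| at most $s$ non-zeros | $1/T+\min\{s,T\}/T^{3/2}$ | $1/T+\kappa\min\{s,T\}/T^2$ |
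| rank at most $s$ | $\min\{s^{2/3}/T^{5/6},\,1/\sqrt T\}$ | $1/T+\kappa\min\{s,\sqrt T\}/T^{3/2}$ |

For the $\ell_1$ norm, then, a conversion at the optimal rate exists without smoothness, in any dimension, as long as $s\log T=O(\sqrt T)$. For the trace norm, no rank-preserving conversion has this guarantee, even at rank one.

Our scheme runs stochastic gradient descent (SGD) and branches whenever the iterate is far from sparse, or far from low rank. One of the branches either moves closer to $w_*$ or identifies one of its coordinates. The total progress toward $w_*$ is bounded, so a list of dimension-independent length contains a good structured solution. A validation step then selects from the list. It pays only about $(\log N)/T^{3/2}$, beyond the usual $1/T$, for a list of length $N$.

## Related Work

We group the closest results by topic and indicate which ideas we borrow.

### Sparse Online Learning

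Truncated gradient (Langford, Li, and Zhang 2009) and regularized dual averaging (Xiao 2010) encourage zeros in the iterates. Identification of the optimal support has been proved under smoothness and non-degeneracy, after a time that depends on the instance (Lee and Wright 2012; Duchi and Ruan 2021; Dai et al. 2023). Without non-degeneracy, the identified support or rank may be larger than that of $w_*$ (Fadili et al. 2018). Agarwal, Negahban, and Wainwright (2012) and Juditsky, Kulunchakov, and Tsyntseus (2020) use the structure of $w_*$ to improve its estimation in non-Euclidean geometries. Our concern is the excess risk of an output that is required to have that structure.

### Stochastic Optimization

The unrestricted $O(1/T)$ rate is attained by variants of SGD (Hazan and Kale 2011; Rakhlin, Shamir, and Sridharan 2012). For Lipschitz losses of a linear prediction plus a fixed strongly convex regularizer, Sridharan, Shalev-Shwartz, and Srebro (2008) show that all approximate empirical minimizers have fast rates. In that special case, empirical minimization over any set containing $w_*$ attains $O(1/T)$. For general convex losses, empirical minimizers can fail in high dimension (Shalev-Shwartz et al. 2009; Feldman 2016; Burla and Livni 2026).

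Our lower bound adapts Feldman's device of indexing losses by random subsets of a code. Our validation step splits the loss into a linear part and a non-negative Bregman part, following Carmon, Livni, and Yehudayoff (2024). Applying that split to a cover of all sparse or low-rank solutions would give a bound that grows with the dimension. Our list construction removes this dependence.

### Stochastic Composite Optimization

Optimal methods that avoid a final averaging step were given by Chen, Lin, and Peña (2012), Zhang et al. (2014; 2017), and Lei et al. (2019). Their rate guarantees do not compare the support size of the output with that of $w_*$. Greedy and hard thresholding methods do control the support size for smooth objectives, but enlarge it by a factor that grows with the condition number (Shalev-Shwartz, Srebro, and Zhang 2010; Axiotis and Sviridenko 2022). Lin, Mirrokni, and Woodruff (2026) give a conditional computational barrier to improving this factor. The barriers proved here are statistical.

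Two ideas from other areas also enter our scheme. Enumerating the possible corrections to an online learner goes back at least to Ben-David, Pál, and Shalev-Shwartz (2009). Spending information to bring a matrix close to rank one is reminiscent of the rounding method of Barak, Kothari, and Steurer (2017).

## Preliminary and Notation

We treat two cases together, each with $\beta\ge0$.

- In the *vector case*, $w\in\mathbb R^d$, $\Psi(w)=\beta\|w\|_1$, and $|w|_0$ is the number of non-zero entries.
- In the *matrix case*, $w\in\mathbb R^{d_1\times d_2}$, $\Psi$ is $\beta$ times the trace norm, and $|w|_0$ is the rank.

The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\Pi_{\mathcal K}$ is projection onto $\mathcal K$. We write $[w]_s$ for the result of keeping the $s$ largest entries (in absolute value) or singular values of $w$.

**Assumptions.** The domain $\mathcal W$ is a closed ball of positive radius centered at the origin. Each $f(\cdot,z)$ is finite, $\lambda$-strongly convex and $L$-smooth on the whole space, with $\lambda\le L\le\infty$. The value $L=\infty$ means that no smoothness is assumed. All subgradients at points of $\mathcal W$ have norm at most $G$, which forces the radius of $\mathcal W$ to be at most $G/\lambda$. Each $f(w,\cdot)$ is integrable, and subgradients and ties are chosen by fixed measurable rules.

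A *learner* knows $\lambda,L,G,\beta$ and $\mathcal W$. It receives the functions $f(\cdot,z_1),\dots,f(\cdot,z_T)$ and returns a point $\widetilde w\in\mathcal W$, possibly at random.

Put

$$\kappa=\frac L\lambda,\qquad K=\min\{\kappa,\sqrt T\},\qquad \varepsilon_0=\frac{G^2}{\lambda T},\qquad r_0=\frac G{\lambda\sqrt T},\qquad \Lambda(x)=\min\{Gx,Lx^2\}.$$

The function $\Lambda$ is increasing, $\Lambda(ax)\le a^2\Lambda(x)$ for $a\ge1$, and $\Lambda(r_0)=K\varepsilon_0$. The price of structure is

$$P(s)=\begin{cases}K\min\{1,\ s/T\}&\text{in the vector case},\\[2pt]\min\big\{K,\ (s^2K)^{1/3},\ s\sqrt{\kappa K/T}\big\}&\text{in the matrix case}.\end{cases}\tag{2}$$

The second expression is a balance of two terms. For real $s\ge1$ let

$$\eta(s)=\min\Big\{1,\ \max\Big\{\frac{(s^2K)^{1/3}}{\sqrt T},\ \Big(\frac{s^2K}{\kappa T}\Big)^{1/4}\Big\}\Big\}\ \ge\ \frac1{\sqrt T}.$$

For $s\le\sqrt T$ this is the solution of $\min\{\eta\sqrt T,\kappa\eta^2\}=Ks^2/(\eta^2T)$, and for $s\ge\sqrt T$ it equals $1$. In the matrix case, $\eta=\eta(s)$ therefore satisfies

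$$\Lambda(\eta r_0)=\Lambda(r_0)\min\Big\{1,\frac{s^2}{\eta^2T}\Big\}=P(s)\,\varepsilon_0.\tag{3}$$

The letters $c$ and $C$ denote positive universal constants.

## The Proposed Conversion Scheme

We first describe the part of the scheme that is common to both cases, then the two branching rules. Proofs are in the appendix.

### Conversion Based on Branching SGD

Given a failure probability $\delta\le1/2$, set

$$n=\lfloor T/3\rfloor,\qquad \ell=\log(5/\delta),\qquad r=\frac{3G}{\lambda}\sqrt{\frac\ell n},\qquad \alpha=\frac r{G\sqrt{n\ell}}.$$

If $\ell>n$, the scheme returns $0$. Otherwise it uses three disjoint batches of $n$ examples. Let $\widehat\phi_1$ and $\widehat\phi_3$ be the empirical versions of (1) on the first and third batches.

A *menu* at a point $w$ is a finite set of options. Each option proposes a point $w'$ and has a positive *cost*, subject to $\sum_{\text{options}}e^{-\text{cost}}\le1$. Algorithm 1 describes one run. The menus, the tolerance $\rho_s\le r$ and the budget $H_s$ are specified in the next two subsections.

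**Algorithm 1: One run of branching SGD**

*Input:* a size $s\ge1$, a closed convex set $\mathcal K$, a point $\bar w$, and the second batch, relabeled $z_1,\dots,z_n$.

1. Set $w\leftarrow\Pi_{\mathcal K}(\bar w)$.
2. For $t=1,\dots,n$:
   - While $\|w-[w]_s\|>\rho_s$, take an option $w'$ from the menu at $w$, pay its cost, and set $w\leftarrow\Pi_{\mathcal K}(w')$.
   - Set $w_t=w$ and record the candidate $[w_t]_s$.
   - Set $w\leftarrow\Pi_{\mathcal K}(w_t-\alpha\hat g_t)$, where $\hat g_t\in\partial f(w_t,z_t)$.

**Algorithm 2: Structure-preserving online-to-batch conversion**

1. Compute $\bar w=\arg\min_{\mathcal W}\widehat\phi_1$.
2. For $i=-n,\dots,n$, let
$$\mathcal K_i=\{w\in\mathcal W:\ \|w-\bar w\|\le r,\ \ \Psi(w)\le\Psi(\bar w)+iGr/n\}.$$
3. Let $\rho_0=0$. Let $\mathcal L_0=\{0\}$ if $\|\bar w\|\le r$, and $\mathcal L_0=\emptyset$ otherwise.
4. For $s\ge1$, let $\mathcal L_s$ contain the candidates of all complete runs of Algorithm 1 with total cost at most $H_s$, over all non-empty $\mathcal K_i$.
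5. For $s=0,1,2,\dots$, up to the largest possible value of $|w|_0$, look for $x\in\mathcal L_s$ with
$$\widehat\phi_3(x)\le\min_{\mathcal W}\widehat\phi_3+26\lambda r^2+4\Lambda(\rho_s).\tag{4}$$
Return the first one found, or $0$ if there is none.

Each list is built only when step 5 reaches it. For the analysis, define the *gain* of an option as $\|w-w_*\|^2-\|w'-w_*\|^2$. The two lemmas below concern a point $w$ that satisfies

$$|w_*|_0\le s,\qquad \|w-w_*\|\le2r,\qquad \|w-[w]_s\|>\rho_s.\tag{5}$$

### Branching for Sparse Vectors

Let $\rho=\rho_s=r/\sqrt n$ and $H_s=40+s\log(514sn^3)$. A run keeps a set $A$ of coordinates, initially empty. At the point $w$ let

$$V=\big\{j\notin A:\ |w_j|\ge\rho^2/(8r\sqrt s)\big\}.$$

The menu has two kinds of options.

- **Add $j$**, for $j\in V$: put $j$ into $A$ and keep $w'=w$. The cost is $\log(2n|V|)$.
- **Erase**: set all coordinates outside $A$ to zero. The cost is $1/n$.

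These costs are admissible because $1/(2n)+e^{-1/n}\le1$.

**Lemma 1.** *Suppose (5) holds and $A\subseteq\operatorname{supp}(w_*)$. Then $|V|\le257sn^2$. Moreover, either $V$ meets $\operatorname{supp}(w_*)$, or Erase has gain at least $\rho^2/4$.*

Each coordinate of $w_*$ is paid for only once. This is why the tolerance can be small enough to make the final truncation harmless.

### Branching for Low-Rank Matrices

Let $\eta=\eta(s\log T)$ and $\rho=\rho_s=\eta r$. Let $I=O(\log T)$ be the least positive integer with $2^I\ge64TI$, and put

$$m_i=16s\,2^i,\qquad \omega=\frac{\rho^2}{256sI}.$$

Write $w=\sum_j\sigma_ju_jv_j^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$. Extend $(u_j)$ and $(v_j)$ to orthonormal bases, and let $\sigma_j=0$ beyond the rank. Let $\Pi_m$ be the orthogonal projection onto the span of the matrices $u_jv_k^\top$ with $j,k\le m$.

For $0\le i<I$, let $\mathcal N_i$ be a smallest $\sqrt{s\omega}$-net, within the range of $\Pi_{m_i}$, of the matrices in that range that have rank at most $s$ and norm at most $G/\lambda$. The menu is as follows.

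- **Replace**, for $0\le i<I$ and $Y\in\mathcal N_i$: take $w'=w-\Pi_{m_i}w+Y$. The cost is $\log(2I|\mathcal N_i|)$.
- **Erase**: take $w'=\Pi_{m_0}w$. The cost is $\log2$.

**Lemma 2.** *There is a universal constant $C_0$ such that, whenever (5) holds, some option satisfies*

$$\mathrm{cost}\le C_0\Big(\frac{s\log T}{\rho}\Big)^2\,\mathrm{gain}.$$

Accordingly we set $H_s=10C_0(s\log T/\eta)^2$. The guarantee for both cases can now be stated.

**Theorem 1.** *Under the assumptions above, let $T\ge2$ and $\delta\in(0,1/2]$, and write $s_*=|w_*|_0$. In both the vector and the matrix case, with probability at least $1-\delta$, the output of the scheme satisfies*

$$|\widetilde w|_0\le s_*\qquad\text{and}\qquad\phi(\widetilde w)-\phi(w_*)\le C\,\frac{G^2\log(1/\delta)}{\lambda T}\,\big(1+P(s_*\log T)\big).$$

The bound does not involve the dimension, the weight $\beta$, or the smallest non-zero entry or singular value of $w_*$. It controls the size of the support and makes no claim about its location.

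The exponent $5/6$ arises as follows, ignoring logarithms. Truncating at tolerance $\eta r$ costs $G\eta r$. Selecting from a list whose logarithmic length is $s^2/\eta^2$ costs $Gr\,s^2/(\eta^2T)$. The two agree at $\eta=(s^2/T)^{1/3}$, and $r$ is of order $T^{-1/2}$.

## Optimality of the Proposed Scheme

The next theorem shows that no learner does substantially better, even if it knows $s$ and may exceed it by a factor $q$.

**Theorem 2.** *Fix the vector or the matrix case, $G>0$, $0<\lambda\le L\le\infty$, and positive integers $T,s,q$. There is a vector length, or square matrix order, $d\le Cq^C(s+T^{2/3})$ with the following property. Let $\mathcal W$ have radius $G/(8\lambda)$ and let $0\le\beta\le G/(8\sqrt d)$. For every learner there is a distribution of losses that satisfies the assumptions, with $|w_*|_0\le s$, such that with probability at least $1/4$,*

$$|\widetilde w|_0>qs\qquad\text{or}\qquad\phi(\widetilde w)-\phi(w_*)\ge c\,\frac{G^2}{\lambda T}\,\big(1+q^{-C}P(s)\big).$$

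For $T\ge3$ we have $P(s\log T)\le P(s)\log T$. Thus, for $q=1$ and a fixed $\delta<1/4$, the two theorems agree within a factor $O(\log T)$. They have three consequences at such a confidence level, in the worst case over the dimension.

1. **Non-smooth losses, sparse vectors.** The rate $O(G^2/(\lambda T))$ is attained with $|\widetilde w|_0\le s_*$ when $s_*\log T=O(\sqrt T)$. It is unattainable when $s_*/\sqrt T\to\infty$.
2. **Non-smooth losses, rank one.** In units of $G^2/\lambda$, the minimax rate lies between $cT^{-5/6}$ and $CT^{-5/6}\log^{2/3}T$. To restore the rate $1/T$, a learner must be allowed outputs of rank $T^{\Omega(1)}$.
3. **Smooth losses.** The unrestricted rate is attained once $T$ exceeds $s\min\{\kappa,s\}$ for vectors and $(\kappa s)^2$ for matrices, up to logarithms. Sample sizes of these orders are also necessary unless $K$ is bounded.

For $1\le s\le T$, the list $\mathcal L_s$ comes from $T^{O(s)}$ runs in the vector case, which is polynomial for fixed $s$. In the matrix case the number of runs can be exponential in a power of $T$. We therefore offer the scheme as a proof of attainability and report no experiments.

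## Conclusions

For Lipschitz, strongly convex SCO over a ball, we have determined within a logarithmic factor the statistical cost of returning a solution as sparse, or as low in rank, as the optimum. In terms of sample size, this answers the question of Zhang et al. (2014) about non-smooth losses. A conversion at the optimal rate exists for the $\ell_1$ norm up to sparsity about $\sqrt T$. For the trace norm, the dimension-free rate at fixed rank is about $T^{-5/6}$. It remains open to close the logarithmic gap, to find the exact dependence on $q$, and to identify classes of non-smooth losses for which these rates can be reached efficiently.

## Appendix

### Proof of Lemma 1

Let $S=\operatorname{supp}(w_*)$. The entries of $w$ outside $S$ have squared sum at most $4r^2$. Hence $|V|\le s+256s\,r^4/\rho^4\le257sn^2$.

Suppose $V\cap S=\emptyset$. Then the restriction of $w$ to $S\setminus A$ has norm at most $\rho^2/(8r)\le r$, so the restriction of $w_*$ to $S\setminus A$ has norm at most $3r$. Since $|A|\le s$, we also have $\|w_{A^c}\|\ge\|w-[w]_s\|>\rho$. The gain of Erase is

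$$\|w_{A^c}\|^2-2\langle w_{A^c},w_*\rangle\ \ge\ \rho^2-2\cdot\frac{\rho^2}{8r}\cdot3r=\frac{\rho^2}4.\qquad\blacksquare$$

### Proof of Lemma 2

We first bound the nets. A matrix with at most $m$ rows and columns, rank at most $s$ and norm at most $R$ can be written as $Y_1Y_2^\top$, where both factors have $s$ columns, $\|Y_1\|_{\rm op}\le1$ and $\|Y_2\|\le R$. Cover the first factor at radius $\epsilon/(2R)$ in operator norm and the second at radius $\epsilon/2$. The volume bound gives an $\epsilon$-net of size at most $(1+4R/\epsilon)^{2ms}$.

Here $R=G/\lambda$ and $\epsilon=\rho/(16\sqrt I)$, and $\rho\ge r/\sqrt T$ implies $R/\rho\le T$. So a Replace option at level $i$ costs at most $Csm_i\log T$.

**Case 1: $\|\Pi_{m_i}(w-w_*)\|^2>\omega m_i$ for some $0\le i<I$.** The matrix $\Pi_{m_i}w_*$ has rank at most $s$ and norm at most $G/\lambda$, so some $Y\in\mathcal N_i$ is within $\sqrt{s\omega}$ of it. The corresponding option has gain

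$$\|\Pi_{m_i}(w-w_*)\|^2-\|Y-\Pi_{m_i}w_*\|^2\ge\omega(m_i-s)\ge\omega m_i/2.$$

Its ratio of cost to gain is $O(s\log T/\omega)=O(s^2\log^2T/\rho^2)$.

**Case 2: $\|\Pi_{m_i}(w-w_*)\|^2\le\omega m_i$ for all $0\le i<I$.** It suffices to show that Erase has gain at least $\rho^2/4$. Let $\tau^2=\sum_{j>s}\sigma_j^2>\rho^2$ and $w'=\Pi_{m_0}w$. The gain equals

$$\|w-w'\|^2-2\langle w-w',w_*\rangle.$$

Since $\Pi_{m_0}w_*$ has rank at most $s$, the Eckart–Young theorem gives $\sum_{s<j\le m_0}\sigma_j^2\le\omega m_0\le\tau^2/16$. Hence $\|w-w'\|^2\ge15\tau^2/16$.

To bound the inner product, split the indices beyond $m_0$ into $J_i=(m_{i-1},m_i]$ for $1\le i<I$ and $J_I=(m_{I-1},\infty)$. Let $W_i$ and $Z_i$ be the projections of $w$ and $w_*$ onto the span of $\{u_jv_k^\top:j,k\in J_i\}$. Then

$$\langle w-w',w_*\rangle=\sum_{i=1}^I\langle W_i,Z_i\rangle,\qquad \operatorname{rank}Z_i\le s,\qquad \|W_i-Z_i\|^2\le\omega m_i.$$

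The last bound follows from the case assumption when $i<I$. When $i=I$ it follows from $\omega m_I\ge4T\rho^2\ge4r^2$.

Put $\mu_i=\sum_{m_{i-1}/2<j\le m_{i-1}}\sigma_j^2$. These index ranges are disjoint and lie beyond $s$, so $\sum_i\mu_i\le\tau^2$. Because the singular values decrease, $\|W_i\|_{\rm op}^2\le4\mu_i/m_i$.

The rank bound gives $\langle W_i,Z_i\rangle\le\sqrt s\,\|W_i\|_{\rm op}\|Z_i\|$. Inserting this into $\|Z_i\|^2=\langle W_i,Z_i\rangle+\langle Z_i-W_i,Z_i\rangle$ gives $\|Z_i\|\le\sqrt s\,\|W_i\|_{\rm op}+\sqrt{\omega m_i}$. As $m_i\ge32s$ for $i\ge1$, we obtain

$$\langle W_i,Z_i\rangle\le\frac{\mu_i}8+2\sqrt{s\omega\mu_i}.$$

By Cauchy–Schwarz, the sum over $i$ is at most $\tau^2/8+2\sqrt{s\omega I}\,\tau=\tau^2/8+\rho\tau/8\le\tau^2/4$. The gain is therefore at least $7\tau^2/16\ge\rho^2/4$. $\blacksquare$

### Proof of Theorem 1

If $\ell>n$, the output $0$ has excess risk at most $G\|w_*\|\le G^2/\lambda$, which is within the stated bound. Assume $\ell\le n$, so that $T\ge9$. We will use

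$$G\ell/n\le G\sqrt{\ell/n}=\lambda r/3.$$

**Step 1: decomposing the risk.** For finite, integrable convex functions, the subdifferential of the expectation is the expectation of the subdifferential (Rockafellar and Wets 1982). Optimality of $w_*$ therefore gives a measurable choice $g_z\in\partial f(w_*,z)$ whose mean $g$ satisfies

$$-g=v+\mu w_*,\qquad v\in\partial\Psi(w_*),\qquad \mu\ge0,$$

where $\mu=0$ unless $w_*$ is on the boundary of $\mathcal W$. Define

$$D_z(w)=f(w,z)-f(w_*,z)-\langle g_z,w-w_*\rangle,\qquad D(w)=\mathbb E D_z(w),$$

$$Q(w)=\big(\Psi(w)-\langle v,w\rangle\big)+\mu\langle w_*,w_*-w\rangle.$$

Since $\Psi(w_*)=\langle v,w_*\rangle$, we have $\phi(w)-\phi(w_*)=D(w)+Q(w)$. On $\mathcal W$ both terms of $Q$ are non-negative, and

$$\tfrac\lambda2\|w-w_*\|^2\le D_z(w)\le2\Lambda(\|w-w_*\|).$$

For a batch with empirical objective $\widehat\phi$, let $\widehat D$ be the average of $D_z$ and let $e$ be the average of $g_z-g$. Then

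$$\widehat\phi(w)-\widehat\phi(w_*)=\langle e,w-w_*\rangle+\widehat D(w)+Q(w).\tag{6}$$

We have $\mathbb E\|e\|\le G/\sqrt n$, and changing one example changes $\|e\|$ by at most $2G/n$. By McDiarmid's inequality, $\|e\|\le\lambda r$ with probability at least $1-\exp(-\ell)$.

Condition on a first batch for which this holds. Strong convexity gives $\widehat\phi_1(\bar w)-\widehat\phi_1(w_*)\le-\frac\lambda2\|\bar w-w_*\|^2$, so (6) yields $\|\bar w-w_*\|\le r$. The optimality of $\bar w$ for $\widehat\phi_1$ and of $w_*$ for $\phi$, together with the Lipschitz bound, gives $|\Psi(\bar w)-\Psi(w_*)|\le Gr$. Hence one of the sets $\mathcal K=\mathcal K_i$ satisfies

$$w_*\in\mathcal K,\qquad \Psi\le\Psi(w_*)+Gr/n\ \text{ on }\mathcal K.\tag{7}$$

**Step 2: the cost of truncation.** Let $w\in\mathcal W$ and $x=[w]_{s_*}$, so that $x\in\mathcal W$. We claim

$$\phi(x)-\phi(w_*)\le5\big(\phi(w)-\phi(w_*)\big)+2\Lambda(\|w-x\|).\tag{8}$$

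The Lipschitz bound gives $D(x)\le D(w)+2G\|w-x\|$. If $L<\infty$, then $D(x)+D(2w-x)\le2D(w)+L\|w-x\|^2$, and $D\ge0$ on the whole space. So in all cases $D(x)\le2D(w)+2\Lambda(\|w-x\|)$.

Next, $\Psi(w)=\Psi(x)+\Psi(w-x)$ and $\Psi(w-x)\ge\langle v,w-x\rangle$. Thus truncation does not increase the first term of $Q$.

For the second term, suppose $\mu>0$, so that $\|w\|\le\|w_*\|$. Using $\langle x,w-x\rangle=0$ and $\|w-x\|\le\|w-w_*\|$,

$$\langle w_*,w-x\rangle=\langle w_*-w,w-x\rangle+\|w-x\|^2\le2\|w-w_*\|^2\le4\langle w_*,w_*-w\rangle.$$

Hence $Q(x)\le5Q(w)$, which proves (8).

**Step 3: the lists are short.** Fix the data, $s\ge1$ and $\mathcal K_i$. Imagine choosing each option with probability $\exp(-\text{cost})$ and aborting with the remaining probability. Distinct complete runs are disjoint events, and a run of total cost at most $H_s$ has probability at least $\exp(-H_s)$. Therefore

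$$|\mathcal L_s|\le n(2n+1)\exp(H_s).\tag{9}$$

Every option costs at least $1/n$, so the enumeration terminates. Every candidate lies in $\mathcal W$ and within $2r$ of $\bar w$, hence within $3r$ of $w_*$.

**Step 4: $\mathcal L_{s_*}$ contains a good candidate.** We show that, with probability at least $1-\exp(-\ell)$ over the second batch, some $x^\circ\in\mathcal L_{s_*}$ has

$$\phi(x^\circ)-\phi(w_*)\le10\lambda r^2+2\Lambda(\rho_{s_*}).\tag{10}$$

If $s_*=0$, take $x^\circ=0$. Otherwise consider Algorithm 1 with $s=s_*$ and the set in (7). Condition (5) holds whenever a menu is consulted. Define a *guided run* as follows.

- For vectors, add an element of $V\cap\operatorname{supp}(w_*)$ if there is one, and erase otherwise.
- For matrices, take an option supplied by Lemma 2.

All gains in this run are non-negative. Apart from at most $s$ Add options, they are bounded away from zero. Projection onto $\mathcal K$ does not increase the distance to $w_*$, so each while-loop ends. The choices depend only on $w_*$ and on past examples, so $w_t$ is independent of $z_t$.

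Let $\Gamma$ be the total gain. A gradient step increases the squared distance to $w_*$ by at most $\alpha^2G^2-2\alpha(f(w_t,z_t)-f(w_*,z_t))$. Summing over all gradient steps and options gives

$$\Gamma+2\alpha\sum_{t=1}^n\big(f(w_t,z_t)-f(w_*,z_t)\big)\le r^2+n\alpha^2G^2\le2r^2.$$

Each summand lies in $[-2Gr,2Gr]$. By the Azuma–Hoeffding inequality, with probability at least $1-\exp(-\ell)$, replacing $f(\cdot,z_t)$ by $F$ raises the left side by at most $2\alpha\cdot2Gr\sqrt{2n\ell}\le6r^2$. By (7), replacing $F$ by $\phi$ then raises it by at most $2\alpha Gr\le2r^2$. We obtain

$$\Gamma+2\alpha\sum_{t=1}^n\big(\phi(w_t)-\phi(w_*)\big)\le10r^2.$$

Both terms on the left are non-negative, which has two consequences.

First, $\Gamma\le10r^2$. For vectors, Lemma 1 shows that there are at most $40n$ Erase options and at most $s$ Add options, each Add costing at most $\log(514sn^3)$. For matrices, Lemma 2 bounds the total cost by $C_0(s\log T/\rho)^2\,\Gamma$. In both cases the guided run costs at most $H_s$, so its candidates belong to $\mathcal L_s$.

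Second, some $w_t$ has excess risk at most $5r^2/(\alpha n)=\frac53\lambda r^2$. Inequality (8) now gives (10) for $x^\circ=[w_t]_s$.

**Step 5: validation.** Condition on the first two batches, which fixes the lists. For every candidate $x$ we have $0\le D_z(x)\le b$, where $b=2\Lambda(3r)\le6Gr$. Note that $b\ell/n\le2\lambda r^2$.

A random variable $Y\in[0,1]$ satisfies $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$ and $\mathbb E\exp(-Y)\le\exp(-\mathbb EY/2)$. By Markov's inequality, for fixed $x$ and $y>0$, each of

$$\widehat D(x)\le2D(x)+by/n,\qquad D(x)\le2\widehat D(x)+2b\min\{1,y/n\}\tag{11}$$

holds on the third batch with probability at least $1-\exp(-y)$. The minimum is allowed because $D(x)\le b$.

Apply the first inequality to $x^\circ$ with $y=\ell$. Apply the second to every member of every non-empty $\mathcal L_s$ with $y=\ell+s+1+\log|\mathcal L_s|$. Require also $\|e\|\le\lambda r$ on the third batch. Together with Steps 1 and 4, the total failure probability is at most $5\exp(-\ell)=\delta$.

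By (6), $\min_{\mathcal W}\widehat\phi_3\ge\widehat\phi_3(w_*)-\lambda r^2/2$. Combining this with (6), (10) and (11),

$$\widehat\phi_3(x^\circ)-\min_{\mathcal W}\widehat\phi_3\le\big(\tfrac12+3+20+2\big)\lambda r^2+4\Lambda(\rho_{s_*}).$$

So $x^\circ$ passes the test (4). The algorithm therefore stops at some $s\le s_*$, and $|\widetilde w|_0\le s_*$.

Since $\widetilde w$ passes (4), equation (6) gives $\widehat D(\widetilde w)+Q(\widetilde w)\le29\lambda r^2+4\Lambda(\rho_s)$. By (11),

$$\phi(\widetilde w)-\phi(w_*)\le62\lambda r^2+8\Lambda(\rho_s)+2b\min\Big\{1,\frac{s+1+\log|\mathcal L_s|}n\Big\}.$$

We have $r^2\le45\ell r_0^2$, so $\lambda r^2=O(\ell\varepsilon_0)$ and $b=O(\ell K\varepsilon_0)$. It remains to bound the last two terms.

- If $s=0$, they are $O(\lambda r^2)$.
- For vectors, $\Lambda(\rho_s)\le Gr/\sqrt n\le\lambda r^2$. By (9), the minimum is $O(\min\{1,s\log T/T\})$.
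- For matrices, (9) shows that the minimum is $O(\min\{1,(s\log T)^2/(\eta^2T)\})$. By (3), applied at $s\log T$, both terms are $O(\ell\varepsilon_0P(s\log T))$.

As $P$ is non-decreasing and $s\le s_*$, the theorem follows. $\blacksquare$

### Proof of Theorem 2

It suffices to prove the lower bounds $c\varepsilon_0$ and $cq^{-C}P(s)\varepsilon_0$ separately, and to use the family of instances that gives the larger one.

**Step 0: the term $\varepsilon_0$.** This is the usual two-point argument. Take $d=1$ and

$$f(w,\xi)=\frac\lambda2\Big(w-\frac G{16\lambda}\Big)^2-\frac G8\,\xi w-\beta w,$$

where $\xi\in\{-1,1\}$ has mean $\pm1/(4\sqrt T)$. The two minimizers of $\phi$ are $G/(16\lambda)\pm r_0/32$. The two sample laws have Kullback–Leibler (KL) divergence at most $3/16$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of them. Testing by the minimizer nearer to the output, an error implies excess risk at least $\frac\lambda2(r_0/32)^2=c\varepsilon_0$.

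For the rest of the proof, $x\gtrsim y$ means $x\ge cq^{-C}y$. Put $B=96q$ and $\zeta=\sqrt{2/B}$. The letter $r$ now denotes a scale that will be fixed in Step 2.

**Step 1: a code.** We define a subspace $\mathcal A$ of dimension $\nu$, a block $x(w)$ of coordinates orthogonal to $\mathcal A$, and pairs of unit vectors $(a,b)$ with $a\in\mathcal A$ and $b$ supported on that block.

*Vector case.* Let $s'=\lfloor s/2\rfloor$, $m=8Bs'$ and $d=2m$. Let $\mathcal A$ consist of the first $m$ coordinates, so that $\nu=m$, and let $x(w)$ be the last $m$. For a set $S\subset\{1,\dots,m\}$ of size $s'$, let $a$ and $b$ be its normalized indicator in the first and the second half, respectively. Put $w^\circ=0$, and write $\operatorname{tr}$ for the sum of the entries.

*Matrix case.* Let $s'=s$, $\eta=\eta(s)$, $m=\lceil C_1B^3s/\eta^2\rceil$ and $d=s+m$, where $C_1$ is a large universal constant. For $U\in\mathbb R^{m\times s}$ with orthonormal columns, put

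$$a=\frac1{\sqrt{2s}}\begin{pmatrix}0&U^\top\\U&0\end{pmatrix},\qquad b=\frac1{\sqrt s}\begin{pmatrix}0&0\\0&UU^\top\end{pmatrix},\qquad w^\circ=\frac{8r}{\sqrt s}\begin{pmatrix}I_s&0\\0&0\end{pmatrix}.$$

Here $\mathcal A$ is the space of symmetric matrices whose two diagonal blocks vanish, $\nu=sm$, and $x(w)$ is the lower right block. From (3) and $\Lambda(\eta r_0)\le\eta\Lambda(r_0)$ we get $\eta^3\ge\min\{1,s^2/T\}$, which gives the stated bound on $d$.

Fix one pair $(a,b)$ and draw another, $(a',b')$, uniformly at random. We claim that

$$\Pr\big[\langle b,b'\rangle>1/B\big]\le\exp(-c_0\nu),\qquad c_0=c/B^2,$$

for a universal $c\le1$.

For vectors, $|S\cap S'|$ has mean $s'/(8B)$. The Chernoff bound for sampling without replacement bounds the probability by $(e/8)^{s'/B}\le\exp(-s'/B)$.

For matrices, $\langle b,b'\rangle=\|U^\top U'\|^2/s$. The function $U'\mapsto\|U^\top U'\|$ is $1$-Lipschitz, and its mean is at most $s/\sqrt m\le\frac12\sqrt{s/B}$. A function on $SO(m)$ that is $1$-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $\exp(-cmt^2)$, for $m\ge3$ (Meckes 2019, Chapter 5). Taking $t=\frac12\sqrt{s/B}$ proves the claim.

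A maximal packing therefore provides $N\ge\exp(c_0\nu)$ pairs $(a_j,b_j)$ with

$$0\le\langle b_i,b_j\rangle\le1/B,\qquad \langle a_i,a_j\rangle\le\sqrt{\langle b_i,b_j\rangle}\le1/2\qquad(i\ne j).\tag{12}$$

We may assume $c_0\nu\ge8\log B$. For matrices this holds by the choice of $C_1$. For vectors, if it fails (which includes the case $s=1$), then $P(s)\le s\le Cq^C$ and Step 0 already suffices.

For a block $x\ne0$, let $\mathcal J(x)=\{j:\langle x,b_j\rangle\ge\zeta\|x\|\}$, and put $\mathcal J(0)=\emptyset$. With $k=|\mathcal J(x)|$, (12) gives

$$\zeta^2k^2\le\Big\|\sum_{j\in\mathcal J(x)}b_j\Big\|^2\le k+\frac{k^2}B.$$

Hence $|\mathcal J(x)|\le B$ for every $x$.

**Step 2: the losses.** Set

$$\theta=\sqrt{\frac{c_0}{8T}},\qquad p=\min\Big\{1,\frac{c_0\nu}{16T\log B}\Big\}.$$

Under hypothesis $j$, an example $z=(\xi,Z)$ has two independent parts.

- The vector $\xi$ is $Y/\|Y\|$, where $Y=\theta a_j+Y_0$ and $Y_0$ is a centered Gaussian on $\mathcal A$ with covariance $\nu^{-1}$ times the identity.
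- With probability $1-p$, the set $Z$ is $\{1,\dots,N\}$. With probability $p$ the example is *rare*. Then $Z$ contains $j$, and contains each other index independently with probability $1/B$.

By symmetry, $\mathbb E\xi=\gamma a_j$ with $\gamma\le1$ independent of $j$. We also have $\gamma\ge\theta/108$. To see this, let $Y_\perp$ be the part of $Y_0$ orthogonal to $a_j$. The quantity $\langle a_j,Y\rangle/\|Y\|$ has mean zero at $\theta=0$, and its derivative in $\theta$ is $\|Y_\perp\|^2/\|Y\|^3\ge0$. Since $\nu\ge8B^2$, Chebyshev's inequality shows that $\|Y_\perp\|^2\ge1/2$ and $\|Y_0\|\le2$ hold together with probability at least $1/2$. On that event the derivative is at least $1/54$ throughout $[0,1]$.

Fix $r=G\gamma/(192\lambda)$, so that $r\gtrsim r_0$. For $t\ge0$ let

$$h(t)=\min_{y\ge0}\Big\{\frac{Gy}8+\frac{L(t-y)^2}8\Big\},$$

with $h(t)=Gt/8$ if $L=\infty$. Then $h(t)\ge\Lambda(t)/16$. For a closed convex set, $h$ of the distance to that set is convex and $G/8$-Lipschitz. When $L<\infty$ it is a Moreau envelope, and is $L/4$-smooth.

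Let $\mathcal C=\operatorname{conv}\{2r(a_i+b_i):1\le i\le N\}$ and $\mathcal C_Z=\operatorname{conv}\{rb_i:i\in Z\}$. Define

$$\begin{aligned}f(w,z)={}&\frac\lambda2\|w-w^\circ\|^2+\frac\lambda2\operatorname{dist}(w-w^\circ,\mathcal C)^2-\frac G{32}\langle\xi,w\rangle-\beta\operatorname{tr}w\\&+h\Big(\frac{(r\sqrt{s'}-\operatorname{tr}x(w))_+}{\sqrt m}\Big)+h\big(\operatorname{dist}(x(w),\mathcal C_Z)\big).\end{aligned}\tag{13}$$

The argument of the first $h$ is the distance to a half-space. So $f$ is $\lambda$-strongly convex and $(2\lambda+L/2)$-smooth. We may assume $\kappa\ge4$, since otherwise $P(s)<4$ and Step 0 suffices. Then $f$ is $L$-smooth. On $\mathcal W$ its subgradients have norm at most

$$\frac G4+19\lambda r+\frac G{32}+\beta\sqrt d+\frac G4\le G.$$

We claim that the minimizer of $\phi$ under hypothesis $j$ is

$$w_j=w^\circ+4ra_j+rb_j.$$

This point has norm at most $9r$, so it lies in $\mathcal W$. In the vector case it is non-negative and has $2s'\le s$ non-zero entries. In the matrix case it equals

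$$\frac r{\sqrt s}\begin{pmatrix}\sqrt8\,I_s\\U_j\end{pmatrix}\begin{pmatrix}\sqrt8\,I_s\\U_j\end{pmatrix}^{\!\top},$$

which is positive semidefinite of rank $s$. In both cases the non-negative function $\Psi(w)-\beta\operatorname{tr}w$ vanishes at $w_j$. So do the two penalties in the second line of (13), because $\operatorname{tr}b_j=\sqrt{s'}$ and $j\in Z$.

It remains to check the first three terms. The projection of $w_j-w^\circ$ onto $\mathcal C$ is $2r(a_j+b_j)$, because by (12), for $i\ne j$,

$$\big\langle 2ra_j-rb_j,\ 2r(a_j+b_j)-2r(a_i+b_i)\big\rangle=4r^2(1-\langle a_i,a_j\rangle)-2r^2(1-\langle b_i,b_j\rangle)\ge0.$$

The expected gradient of those three terms at $w_j$ is therefore

$$\lambda(4ra_j+rb_j)+\lambda(2ra_j-rb_j)-6\lambda ra_j=0.$$

This proves the claim. It also shows that the excess risk of any $w$ is at least the expected sum of the two penalties.

**Step 3: a good structured output must point at $j$.** Suppose that $|w|_0\le qs$, and that $j\notin\mathcal J(x)$ for $x=x(w)$. Then $|x|_0\le3qs'$, so $\operatorname{tr}x\le\sqrt{3qs'}\,\|x\|$.

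If $\|x\|\le2\zeta r$, then $\operatorname{tr}x\le r\sqrt{s'}/2$, and the first penalty is at least $h(\frac r2\sqrt{s'/m})$.

Suppose instead that $\|x\|>2\zeta r$. A fresh example has $Z\cap\mathcal J(x)=\emptyset$ with probability at least $p(1-1/B)^B\ge p/4$. For such an example, every point of $\mathcal C_Z$ has inner product at most $\zeta r$ with $x/\|x\|$. Hence $\operatorname{dist}(x,\mathcal C_Z)\ge\zeta r$.

In either case,

$$\phi(w)-\phi(w_j)\ge\min\Big\{h\Big(\frac r2\sqrt{\frac{s'}m}\Big),\ \frac p4\,h(\zeta r)\Big\}\gtrsim P(s)\,\varepsilon_0.\tag{14}$$

For vectors, the last step uses $s'/m\gtrsim1$ and $p\gtrsim\min\{1,s/T\}$. For matrices it uses $\sqrt{s/m}\gtrsim\eta$, $p\gtrsim\min\{1,s^2/(\eta^2T)\}$ and (3).

**Step 4: the data do not reveal $j$.** Give the learner the code and, for each example, the vector $Y$, the set $Z$, and whether the example is rare. These determine the losses. Define a reference law in which $Y=Y_0$ and a rare example contains every index independently with probability $1/B$. Extend the learner arbitrarily to data with an empty $Z$.

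The KL divergence of $T$ examples under hypothesis $j$ from $T$ reference examples is

$$T\Big(\frac{\theta^2\nu}2+p\log B\Big)\le\frac{c_0\nu}8.$$

Draw $j$ uniformly at random. If the data follow the reference law, then $j\in\mathcal J(x(\widetilde w))$ has probability at most $B/N$. For any event $E$ and laws $\mathbb P,\mathbb Q$, data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Under the true law, therefore,

$$\Pr\big[j\in\mathcal J(x(\widetilde w))\big]\le\frac{c_0\nu/8+\log2}{c_0\nu-\log B}\le\frac27.$$

So there is a hypothesis $j$ under which $j\notin\mathcal J(x(\widetilde w))$ with probability at least $5/7$. On that event, either $|\widetilde w|_0>qs$ or (14) applies. $\blacksquare$
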